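\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Container Relocation Problem:\\ A Corrected Asymptotic Theorem and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Container Relocation Problem (CRP) asks for the fewest relocations with which a bay of stacked containers can be emptied in a prescribed order. Consider a uniformly random bay with $C$ columns, $P$ tiers and $h$ containers per column, where $2\le h\le P-1$. The main theorem of Borjian, Galle, Manshadi, Barnhart and Jaillet (2015) states that, for fixed $h$ and $P$, the expected optimum is at most $1+K/C$ times the expected number of blocking containers.

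That theorem cannot be proved at full strength, because it is false. For $h=10$ and $P=11$, a count of slots shows that the ratio exceeds $1+1/300$ for every $C\ge 11$. We give a short direct proof of the bound $1+K/C$, with $K$ depending only on $h$ and $P$, under the additional assumption $P>h(h-1)/8+1$. This assumption holds automatically when $h\le 8$. We also show that it is necessary, except possibly for fourteen explicit pairs $(h,P)$ that we leave undecided.
\end{abstract}

\section{Introduction}

A container terminal stores its containers in columns, and a yard crane can reach only the top of each column. When the container that is due to leave is buried, everything above it has to be moved to other columns first. The Container Relocation Problem (CRP) is to minimize the number of these moves when the departure order is known. The problem is NP-hard \cite{CSV}, but it has an obvious lower bound: a container that lies above one with an earlier departure must be moved at least once \cite{KH}. We write $z_{opt}$ for the optimum and $S_0$ for this \emph{counting lower bound}.

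Let $B_C$ be a uniformly random bay with $C$ columns, $P$ tiers and $h\le P-1$ containers in each column. Borjian et al.\ \cite[Theorem 3.3]{BGMBJ} state that, for a certain constant $K$ depending on $h$ and $P$,
\begin{equation}\label{eq:claim}
1\le \frac{\E[z_{opt}(B_C)]}{\E[S_0(B_C)]}\le 1+\frac KC\qquad\text{for all } C\ge h+1 .
\end{equation}

This paper does not prove \eqref{eq:claim} for all $h\le P-1$, since in that generality it is false. For $h=10$ and $P=11$ the ratio stays above $1+1/300$, however many columns there are (see Proposition \ref{prop:count} and Example 1). The faulty step in \cite{BGMBJ} is identified in Remark \ref{rem:error}.

We prove \eqref{eq:claim} when $2\le h\le P-1$ and $P>h(h-1)/8+1$ (see Theorem \ref{thm:main}). This covers every bay with $2\le h\le 8$, including the case $h=3$, $P=4$ used in the experiments of \cite{BGMBJ}. The rate $1/C$ and the range of $C$ are those of the original statement. Our constant $K$ also depends only on $h$ and $P$, but we do not claim the particular value given there. The proof exhibits one relocation policy and compares the space that it needs with the space that retrievals set free. It uses no induction on $C$, no conditioning, and no concentration inequality for permutations.

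In the other direction, the ratio stays bounded away from $1$ when $h+1\le P\le h(h-1)/8+1/2$. For $h\ge36$ it does so whenever $h+1\le P\le h(h-1)/8+1$ (see Theorem \ref{thm:false}). Together, the two theorems decide \eqref{eq:claim} for all but fourteen pairs $(h,P)$.

\subsection{Literature Review}

The counting lower bound is due to Kim and Hong \cite{KH}. Olsen and Gross \cite{OG} give an average-case analysis of the CRP in which the number of tiers grows with the number of columns. The model with fixed height comes from \cite{BGMBJ}, and its convergence claim is also the subject of the journal article \cite{GBMBJ}. Our comments on statements and proofs refer to \cite{BGMBJ}. We know of no independent proof of \eqref{eq:claim} and of no earlier counterexample.

The work closest to our proof is that of Olsen, Andersen and Gross on online stacking \cite{OAG}; see also Olsen \cite{Olsen}. They split the arriving items into decreasing chains and cut each chain into stacks. Each chain then wastes at most one stack, and the number of chains is the length of a longest increasing subsequence. We borrow this idea. Our chains are defined as in Seidenberg's proof of the Erd\H{o}s--Szekeres theorem \cite{Sei}, and we bound their number by the classical first-moment argument \cite{Ham}. The additional difficulty in the CRP is that the bay starts with no empty column, so space has to be found as the bay empties. To get started we use columns whose containers all leave late, a variant of the ``special'' columns of \cite{BGMBJ}. Our counterexample compares the demand for slots with their supply, in the spirit of the lower bound of Bortfeldt and Forster for pre-marshalling \cite{BF}.

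Section 2 sets up the model. Section 3 states the corrected theorem and describes the policy behind it. Section 4 contains the counterexamples, and Section 5 lists what remains open. Proofs are collected in the Appendix.

\section{The CRP on random bays}

A bay has $C$ columns, each of which can hold $P$ containers and initially holds $h$. Throughout,
\[
2\le h\le P-1,\qquad C\ge h+1,\qquad A=\binom h2 .
\]
(For $h=1$ nothing is ever relocated.) Containers have distinct labels and must be retrieved, from the top of a column, in increasing order of label. A relocation takes the top container of a column to the top of another column that is not full. In the \emph{restricted} CRP, only containers above the next one to leave may be relocated; its optimum is $z_{opt}$. The optimum without this restriction is $z_{gen}$.

A container is \emph{blocking} if it initially lies above a smaller label, and $S_0$ is the number of blocking containers. Since $(C-1)P\ge hC$, a relocation always has somewhere to go. Each retrieval needs fewer than $P$ relocations, so
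\begin{equation}\label{eq:trivial}
S_0\le z_{gen}\le z_{opt}\le hPC .
\end{equation}

\paragraph{Independent labels.}
Only the relative order of the labels matters. We therefore generate $B_C$ by giving each container $c$ an independent uniform label $x(c)\in(0,1)$, and we say that $c$ leaves at \emph{time} $x(c)$. The columns are then independent. We also give the floor of each column an independent uniform label in $(1,2)$. Events of probability zero are ignored, and we omit the argument $B_C$.

Let $b(c)$ be the smallest label initially beneath $c$, the floor included. It is independent of $x(c)$. If $c$ has $j$ containers beneath it, then for $t,y\in[0,1]$ (with $0^0=1$),
\begin{equation}\label{eq:b}
\Prob\big(b(c)>1-y\big)=y^j,\qquad \Prob\big(b(c)\le t\big)\le jt .
\end{equation}
Such a container is blocking with probability $j/(j+1)$. Hence
\begin{equation}\label{eq:alpha}
\E[S_0]=\alpha_hC,\qquad \alpha_h=h-\Big(1+\frac12+\dots+\frac1h\Big)>0 .
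\end{equation}

\paragraph{Pockets.}
In the restricted CRP, whatever the policy, a container $c$ with $j$ containers beneath it behaves in one of two ways.
\begin{itemize}
\item If $b(c)<x(c)$, then $c$ is blocking, and it is first relocated at time $b(c)$.
\item If $x(c)<b(c)$, then $c$ is never relocated. Its retrieval leaves $P-j$ free slots above $j$ containers that stay in place until time $b(c)$. We call these slots a \emph{pocket}. The pocket \emph{opens} at time $x(c)$, and it has \emph{size} $P-j$ and \emph{limit} $b(c)$.
\end{itemize}
Containers that enter a pocket in decreasing order of label, all below its limit, are never relocated again.

\section{An asymptotic analysis of bays with enough tiers}

By \eqref{eq:b}, pockets with limit above $1-y$ supply slots, up to time $1-y$, at the rate
\[
s(y)=\sum_{j=0}^{h-1}(P-j)\,y^j
\]
per column and per unit of time. Containers with label above $1-y$ are relocated for the first time at a rate of at most $Ay$. The assumption of our theorem serves only to make the supply exceed the demand.

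\begin{proposition}\label{prop:supply}
If $P>h(h-1)/8+1$, then $s(y)>Ay$ for all $y\in[0,1]$.
\end{proposition}

\begin{theorem}\label{thm:main}
Let $2\le h\le P-1$ and $P>h(h-1)/8+1$. There is a constant $K$, depending only on $h$ and $P$, such that for all $C\ge h+1$,
\[
1\le\frac{\E[z_{opt}]}{\E[S_0]}\le 1+\frac KC .
\]
\end{theorem}

For $h\le 8$, the second assumption follows from $P\ge h+1$. By \eqref{eq:trivial}, the bound carries over to the unrestricted problem.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, $1\le \E[z_{gen}]/(\alpha_hC)\le 1+K/C$ for all $C\ge h+1$.
\end{corollary}

The idea of the proof is that the surplus of slots grows linearly with the number of retrievals, while fluctuations and wasted slots grow more slowly. After an initial period with a bounded expected number of retrievals, every relocated container therefore finds a pocket. The few containers that move before then are parked, at the cost of at most one extra relocation each.

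\subsection{Description of the policy}

All constants in this subsection depend only on $h$ and $P$.

\paragraph{Bands.}
By Proposition \ref{prop:supply}, $s(y)-Ay$ has a positive minimum on $[0,1]$. So we can fix a large integer $M$, and then a small $\varepsilon>0$, such that with $a=A/M$,
\begin{equation}\label{eq:M}
s\Big(\frac{k-1}M\Big)\ge k(a+4\varepsilon)\qquad (k=1,\dots,M).
\end{equation}
A container is in \emph{band} $k$ if its label lies in $I_k=\big(1-\frac kM,\,1-\frac{k-1}M\big]$.

We share out the pockets among the bands as follows. Let $c_0,\dots,c_{h-1}$ be the containers of one column, from the bottom up, and let $F(u)=\sum_j(P-j)\,\Prob(b(c_j)>u)$. This function is continuous and nonincreasing, with $F(2)=0$ and $F(1-y)=s(y)$ for $y\in[0,1]$. By \eqref{eq:M} there are numbers $2=u_0>u_1>\dots>u_M$ with
\[
F(u_k)=k(a+4\varepsilon),\qquad u_k\ge\max I_k\qquad(k=1,\dots,M).
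\]
Band $k$ gets the pockets with limit in $(u_k,u_{k-1}]$. These limits exceed every label in the band.

\paragraph{Chains.}
The \emph{rank} of $c$ is the greatest length of a sequence of containers from the initial tier of $c$ that ends at $c$ and along which both $b$ and $x$ increase. A \emph{chain} consists of all blocking containers with a given band, initial tier and rank. If $c$ and $c'$ are in the same chain and $b(c)<b(c')$, then $x(c)>x(c')$, since otherwise $c'$ would have the larger rank. Thus the members of a chain are first relocated in decreasing order of label.

\paragraph{The initial period.}
Write $j(c)$ for the number of containers initially beneath $c$. For $t\in[0,1]$ define
\begin{align*}
V_k(t)&=\text{the sum of $P-j(c)$ over all $c$ with $x(c)\le t$ and $b(c)\in(u_k,u_{k-1}]$},\\
D_k(t)&=\text{the number of $c$ with $b(c)\le t$ and $x(c)\in I_k$},\\
L(t)&=\text{the largest rank of a container $c$ with $b(c)\le t$ (or $0$ if there is none)}.
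\end{align*}
For $t\le\max I_k$, the quantity $V_k(t)$ is the total size of the pockets of band $k$ opened by time $t$. By the choice of the $u_k$ and by \eqref{eq:b},
\begin{equation}\label{eq:means}
\E[V_k(t)]=(a+4\varepsilon)Ct,\qquad \E[D_k(t)]\le aCt .
\end{equation}
Call $n\in\{1,\dots,C\}$ \emph{typical} if, for every $k$,
\begin{equation}\label{eq:typical}
V_k\Big(\frac{n-1}C\Big)>(a+3\varepsilon)n,\qquad
D_k\Big(\frac nC\Big)\le(a+\varepsilon)n,\qquad
hP\,L\Big(\frac nC\Big)\le\varepsilon n .
\end{equation}
Let $T\le C+1$ be the least positive integer such that every $n$ with $T\le n\le C$ is typical.

\paragraph{The policy.}
Call a column \emph{quiet} if all its initial labels exceed $1/2$, and let $Q$ be the number of quiet columns. A pocket is \emph{spent} once it has received as many containers as its size. When a container $c$ has to be relocated at time $t$, apply the first rule that fits.
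\begin{enumerate}
\item If $t\le T/C$, \emph{park} $c$ on a quiet column that has not been used before.
\item If $c$ was parked, give it an opened, unused pocket of its band, for itself alone.
\item Put $c$ in the current pocket of its chain. If the chain has no pocket, or its pocket is spent, first give the chain an opened, unused pocket of its band.
\end{enumerate}

Set $\beta=M(a+\varepsilon)$ and $\delta=\min\{1/3,\ \varepsilon/(2P\beta),\ 2^{-h-1}/\beta\}$. Theorem \ref{thm:main} follows from one deterministic lemma and one probabilistic lemma.

\begin{lemma}\label{lem:policy}
If $T\le\delta C$ and $Q\ge 2^{-h-1}C$, the policy empties the bay with at most $S_0+\beta T$ relocations.
\end{lemma}

\begin{lemma}\label{lem:T}
$\E[T]$ is bounded by a constant that depends only on $h$ and $P$.
\end{lemma}

\begin{remark}
If $P>A$, as in the case $h=3$, $P=4$, then \eqref{eq:M} holds with $M=1$. Neither the bands nor Proposition \ref{prop:supply} is then needed, and the policy simply stacks the chains in emptied columns.
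\end{remark}

\section{Bays with too few tiers}

When demand exceeds supply, the same comparison gives a lower bound for every policy.

\begin{proposition}\label{prop:count}
For $t,y>0$ with $t+y\le1$, let
\[
\Delta=t\big(Ay-s(y)\big)-\binom h3yt^2-(P-h)y^h .
\]
Then $\E[z_{opt}-S_0]\ge\Delta C$ and $\E[z_{gen}-S_0]\ge\Delta C/P$.
\end{proposition}

\paragraph{Example 1}
Take $h=10$, $P=11$, $y=1/2$ and $t=1/50$. Then $A=45$, $\binom h3=120$ and $s(1/2)=20$, so
\[
\Delta=\frac{22.5-20}{50}-\frac{60}{2500}-\frac1{1024}>\frac1{40}.
\]
Since $\alpha_{10}<7.5$, we get $\E[z_{opt}]/\E[S_0]>1+1/300$ for every $C\ge11$. This contradicts Theorem 3.3 of \cite{BGMBJ}, whatever the value of $K$. The bound on $z_{gen}$ likewise contradicts Corollary 3.4 of \cite{BGMBJ}.

\begin{theorem}\label{thm:false}
Let $2\le h\le P-1$, and suppose that either
\begin{enumerate}
\item[(i)] $P\le h(h-1)/8+1/2$, or
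\item[(ii)] $h\ge36$ and $P\le h(h-1)/8+1$.
\end{enumerate}
Then there is $\gamma>0$, depending only on $h$ and $P$, such that $\E[z_{opt}]\ge\E[z_{gen}]\ge(1+\gamma)\,\E[S_0]$ for all $C\ge h+1$.
\end{theorem}

\begin{remark}\label{rem:error}
The proof in \cite{BGMBJ} calls a column of $B_{C+1}$ special if all its labels are among the $C+1$ largest. It conditions on the existence of a special column, deletes one, and treats the rest as a uniformly random bay. The rest is not uniform. For example, let $h=2$ and take four columns. Of the $105$ ways to pair the eight labels, $72$ give one special column and $9$ give two. After the deletion, the two largest remaining labels share a column with probability $9/81=1/9$. In a uniform bay with three columns this probability is $1/5$.
\end{remark}

\section{Conclusion}

Whether the counting lower bound is asymptotically tight depends on the number of tiers. The expected gap $\E[z_{opt}-S_0]$ is bounded under the assumptions of Theorem \ref{thm:main}, and it grows linearly in $C$ under those of Theorem \ref{thm:false}. The only pairs with $2\le h\le P-1$ covered by neither theorem are
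\[
P=\Big\lfloor\frac{h(h-1)}8\Big\rfloor+1,\qquad
h\in\{9,10,15,16,17,18,23,24,25,26,31,32,33,34\}.
\]
Deciding them may require a better use of the slots that are free at the start, which our policy uses only for parking.

\newpage
\section*{Appendix}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:supply}}]
If $h\le3$, then $s(y)\ge P>A$. If $4\le h\le8$, keep the first four terms of $s$ and use $P\ge h+1$ and $y^3\ge y^2-y/4$. This gives
\[
s(y)-Ay\ge(h+1)-\Big(A-\frac{3h+2}4\Big)y+(2h-3)y^2 .
\]
For $h=4,\dots,8$, the coefficient in large brackets is $2.5$, $5.75$, $10$, $15.25$, $21.5$, while $4(h+1)(2h-3)$ is $100$, $168$, $252$, $352$, $468$. The discriminant is negative in each case.

Now let $h\ge9$. The assumption gives $4P\ge A+5$. As $s$ increases with the real parameter $P$, we may take $P=(A+5)/4>10$. We use the identity
\begin{equation}\label{eq:identity}
(1-y)s(y)=P-(y+y^2+\dots+y^h)-(P-h)y^h .
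\end{equation}
For $y=\frac12+v\le\frac35$ we have $y/(1-y)\le1+5|v|$, and therefore
\[
(1-y)\big(s(y)-Ay\big)\ge\frac14+Av^2-5|v|-(P-h)\Big(\frac35\Big)^h
\ge\frac14-\frac{25}{144}-\frac1{50}>0 .
\]
Here we used $A\ge36$, and the fact that $(P-h)(3/5)^h=\frac18(h^2-9h+10)(3/5)^h$ is largest at $h=10$. For $y\ge\frac35$,
\[
ys'(y)-s(y)\ge-P+\sum_{j=2}^6(j-1)(P-j)\Big(\frac35\Big)^j>0.7P-7>0 .
\]
So $s(y)/y$ increases on $[\frac35,1]$ and stays above $A$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
The variable $Q$ is binomial with mean $2^{-h}C$, so Chebyshev's inequality gives $\Prob(Q<2^{-h-1}C)\le2^{h+2}/C$. Markov's inequality gives $\Prob(T>\delta C)\le\E[T]/(\delta C)$. Use \eqref{eq:trivial} on these two events and Lemma \ref{lem:policy} elsewhere. Then
\[
0\le\E[z_{opt}-S_0]\le\beta\,\E[T]+hP\Big(\frac{\E[T]}\delta+2^{h+2}\Big).
\]
By Lemma \ref{lem:T}, the right side is bounded in terms of $h$ and $P$. Divide by $\E[S_0]=\alpha_hC$.
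\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:policy}}]
Since $T$ is typical, at most $\sum_kD_k(T/C)\le\beta T\le Q$ containers are first relocated by time $T/C\le1/3$. Each quiet column has a free slot, so all of them can be parked. A parked container is not relocated again before time $1/2$.

Moves into pockets are legal and final. Indeed, a container that enters a pocket at time $t$ has a label between $t$ and the limit of the pocket. So a pocket is used only between its opening time and its limit. These intervals are disjoint for the pockets of one column, and they come after any parking on that column. A pocket receives at most as many containers as its size, in decreasing order of label. Hence each of them lands above larger labels only, and in particular not in the column being cleared.

It remains to show that pockets never run out. Suppose that a container of band $k$ is the first to need a new pocket and find none. Let this happen at time $t\in(\frac{n-1}C,\frac nC]$. Then $T<n\le C$, so $n$ is typical. Also $t<\max I_k$, because the container is still in the bay. The opened pockets of band $k$ thus have total size at least $V_k(\frac{n-1}C)>(a+3\varepsilon)n$. All of them have been given out, and they are of three kinds.
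\begin{itemize}
\item Spent pockets of chains. Their total size is at most $D_k(n/C)\le(a+\varepsilon)n$.
\item Other pockets of chains. Each chain has at most one, and at most $hL(n/C)$ chains of band $k$ have started. Their total size is at most $hP\,L(n/C)\le\varepsilon n$.
\item Pockets of parked containers. These exist only if $n>C/2$, and then their total size is at most $P\beta T\le\varepsilon C/2\le\varepsilon n$.
\end{itemize}
The sum is at most $(a+3\varepsilon)n$, a contradiction.

So the policy empties the bay. It relocates only blocking containers. The parked ones, of which there are at most $\beta T$, move at most twice, and the others move once.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:T}}]
If $T>1$, then $T-1$ is not typical. Hence
\[
\E[T]\le1+\sum_{n=1}^Cn\,\Prob(n\text{ is not typical}),
\]
and it suffices to show that each condition in \eqref{eq:typical} fails with probability exponentially small in $n$, uniformly in $C$. We may assume that $n$ is large in terms of $h$ and $P$.

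We use Bernstein's inequality \cite[Chapter 2]{BLM} in the following form. If $X$ is a sum of independent variables with values in $[0,w]$, and $\E[X]\le\mu$, then for $\lambda>0$,
\[
\Prob\big(|X-\E[X]|\ge\lambda\big)\le2\exp\Big(-\frac{\lambda^2}{2w(\mu+\lambda)}\Big).
\]
Both $V_k(\frac{n-1}C)$ and $D_k(\frac nC)$ are such sums over the columns, with $w=hP$ and $\mu=(a+4\varepsilon)n$. By \eqref{eq:means}, a failure of either condition requires a deviation of at least $\lambda=\varepsilon n/2$. This has exponentially small probability.

For the third condition, let $\ell=\lceil\varepsilon n/(hP)\rceil$. If the condition fails, some tier contains a sequence of $\ell$ containers, all with $b\le n/C$, along which $b$ and $x$ increase. There are at most $hC^\ell$ candidate sequences. Within a tier, the values $b(c)$ are i.i.d., the values $x(c)$ are i.i.d., and the two families are independent. By \eqref{eq:b}, the probability of failure is at most
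\[
hC^\ell\cdot\frac{(hn/C)^\ell}{\ell!}\cdot\frac1{\ell!}
\le h\Big(\frac{e^2hn}{\ell^2}\Big)^{\ell}\le h\,2^{-\ell}. \qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:count}}]
Call a container \emph{early} if its label is at most $t$, and \emph{late} if its label exceeds $1-y$. Let $W$ be the number of late containers that initially lie above an early one. Then
\[
\E[W]=Cy\sum_{j=0}^{h-1}\big(1-(1-t)^j\big)\ge Cy\sum_{j=0}^{h-1}\Big(jt-\binom j2t^2\Big)=Cy\Big(At-\binom h3t^2\Big).
\]
The \emph{base} of a column is the maximal run of late containers at its bottom, possibly empty. If the container just above the base exists and is not early, call it the \emph{guard} of the column. A guard is not blocking, and it leaves after all early containers and before all late ones.

Let $V$ be the total number of slots above the bases of the unguarded columns. A column is unguarded with a base of length $j$ with probability $y^jt$ if $j<h$, and with probability $y^h$ if $j=h$. Thus
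\[
\E[V]=C\big(t\,s(y)+(P-h)y^h\big),\qquad\text{and so}\qquad\E[W-V]\ge\Delta C .
\]

Take any solution, and look at the bay as soon as all early containers have left. Consider the $W$ containers counted above together with the containers from the bases of the unguarded columns. Their number exceeds the total capacity of the unguarded columns by $W-V$. So at least $W-V$ of them stand in guarded columns; call these \emph{displaced}. Every displaced container has been relocated, because either a container beneath it has left or it has changed columns.

If the guard of a column has not moved, then the displaced containers in that column lie above it and must be relocated again. Each of them costs at least one relocation not counted by $S_0$. In the restricted CRP guards never move, so $z_{opt}-S_0\ge W-V$. In the unrestricted CRP, a guard that has moved itself costs a relocation not counted by $S_0$, and its original column holds at most $P$ displaced containers. So $z_{gen}-S_0\ge(W-V)/P$. Now take expectations.
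\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:false}}]
By Proposition \ref{prop:count}, \eqref{eq:trivial} and \eqref{eq:alpha}, it suffices to find $t$ and $y$ with $\Delta>0$. As $\Delta$ decreases with the real parameter $P$, we may take $P$ equal to its upper bound. Let $y=\frac12+v$ with $0\le v<\frac12$. If $P-h\ge y/(1-y)$, then \eqref{eq:identity} gives $(1-y)s(y)\le P-y/(1-y)\le P-1-4v$. Therefore
\begin{equation}\label{eq:deficit}
(1-y)\big(Ay-s(y)\big)\ge\frac A4+1-P+4v-Av^2 .
\end{equation}

(i) The inequalities $h+1\le P\le A/4+1/2$ force $h\ge10$. Take $P=A/4+1/2$, $v=0$ and $t=1/\binom h3$. Then \eqref{eq:deficit} applies and gives $Ay-s(y)\ge1$, so
\[
\Delta\ge\frac1{2\binom h3}-\frac{P-h}{2^h},\qquad P-h=\frac{h^2-9h+4}8 .
\]
For $h=10,11,12$, the product $2\binom h3(P-h)$ equals $420$, $1072.5$, $2200$, which is less than $2^h$. From $h=12$ on, raising $h$ by one multiplies this product by at most $\frac{13}{10}\cdot\frac75<2$. Hence $\Delta>0$.

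(ii) Take $P=A/4+1$, $v=2/A$ and $t=4/\big(A\binom h3\big)$. Then \eqref{eq:deficit} applies and gives $Ay-s(y)\ge8/A$. Also $P-h\le h^2/8$ and $y^h\le2^{-h}e^{8/(h-1)}\le\frac32\,2^{-h}$. Thus
\[
\Delta\ge\frac{16}{A^2\binom h3}-(P-h)y^h\ge\frac{384}{h^7}-\frac{3h^2}{16\cdot2^h}.
\]
The right side is positive when $h^9<2^{h+11}$. This holds for $h=36$, and hence for all larger $h$, because $(37/36)^9<2$.
\end{proof}

\end{document}
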